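# Overrelaxation for Free Gauge Fields: The Order of the Links Decides the Dynamical Critical Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dynamical critical exponent $z$ of overrelaxation for the free gauge field with the plaquette action on a periodic lattice of side $L$. For every fixed periodic ordering of the links, a linear algebra test on one unit cell decides between two alternatives. Either the algorithm can be tuned to $z=1$, or the best exponent is $z=2$ however the overrelaxation parameter is varied in $[1,2]$ from link to link and from sweep to sweep. Both usual even/odd orderings have $z=2$. A different checkerboard, with the same number of colours, has $z=1$. For lexicographic sweeps with one optimally tuned parameter, $z=1$ if the loop over directions is outermost. If it is innermost then $z=3/2$ (for $d\ge3$) or $z=2$, according to the order of the directions. The even/odd results extend to the autocorrelation function of the flowed action in four-dimensional $SU(2)$ theory with twisted boundary conditions, in the limit $\beta\to\infty$ at fixed $L$.

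## 1 Introduction

Pure lattice gauge theories are commonly simulated by mixing heatbath and overrelaxation sweeps. A suitably tuned mixture is expected to lower the dynamical critical exponent from $z=2$ to $z\approx1$ [1]. The theoretical support for this expectation comes largely from the scalar free field.

Stochastic overrelaxation was introduced by Adler [2] and adapted to gauge groups in [3]. For the scalar field the value $z=1$ was derived in [4, 5, 6], in parallel with Young's theory for linear systems [7], and a barrier at $z\approx1$ was discussed in [8]. Kahan showed that this gain is available with any fixed order of the variables when all couplings have the ferromagnetic sign [9]. Horváth and Kennedy [10] found that the order nevertheless matters for individual observables. In infinite volume, lexicographic sweeps can remove critical slowing down for the scalar susceptibility, whereas even/odd sweeps cannot.

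These theorems do not cover a gauge field, whose couplings have both signs and whose action has a flat direction at every site. There is also an old numerical puzzle. In their $SU(2)$ simulations, de Divitiis et al. [11] measured $z\simeq1.0$ with the loop over directions outermost, and $z\simeq1.8$ for another observable with that loop innermost. Exchanging the two orders changed the autocorrelation times by factors of two and four, both in favour of the first. The authors reported that they did not know the cause.

We show that for the free gauge field the order of the links changes the exponent itself. Our main result classifies all periodic orderings: the best attainable exponent is exactly $1$ or exactly $2$, and a finite computation decides which. We also solve the lexicographic orderings, which are not periodic on a torus. For the schemes one would naturally program, the results are as follows.

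| Ordering | Best $z$ | Optimized over |
|---|---|---|
| Even/odd, parity loop outermost | $2$ | all schedules |
| Even/odd, direction loop outermost | $2$ | all schedules |
| Even/odd by lines (§3.2) | $1$ | all schedules |
| Lexicographic, direction loop outermost | $1$ | one parameter $\zeta$ |
| Lexicographic, direction loop innermost, matched to the site loops ($d\ge3$) | $3/2$ | one parameter $\zeta$ |
| Lexicographic, direction loop innermost, any other order | $2$ | all schedules |

Here a schedule is any field-independent choice of parameters $\zeta\in[1,2]$. The first two lines say that with the usual checkerboards overrelaxation improves the decorrelation time of the heatbath by at most a constant factor. The third says that a recolouring of the links restores the full gain.

The mechanism is simple. A microcanonical sweep is a discrete Hamiltonian evolution, as has long been understood for the scalar field [12, 5], and its symplectic form $J$ is fixed by the ordering. A long wave has frequency of order $|p|$ if the variable conjugate to it costs action. In a gauge theory $J$ can instead pair a constant potential with another flat direction, and the frequency then drops to $O(p^2)$. This resembles the distinction between Goldstone modes with linear and quadratic dispersion [13].

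Our only result for an interacting theory takes $\beta\to\infty$ before $L\to\infty$. We exhibit a mechanism for the order dependence seen in [11], but we do not derive the exponents measured there.

Section 2 sets up the algorithm and states the general estimates. Section 3 applies them to periodic, even/odd and lexicographic updates, and then to $SU(2)$. Appendix A computes $J$ for each scheme, and Appendix B proves the estimates.

## 2 Overrelaxation for the Free Gauge Field

### 2.1 The Free Theory

Let $\phi_{x,\mu}$ be a real field on the links of $\mathbb Z_L^d$, with $d\ge2$, $L$ large and $V=L^d$. For a site function $g$ and a link field $\phi$ put

$$(\partial g)_{x,\mu}=g_{x+\hat\mu}-g_x,\qquad (\partial\phi)_{x,\mu\nu}=\phi_{x,\mu}+\phi_{x+\hat\mu,\nu}-\phi_{x+\hat\nu,\mu}-\phi_{x,\nu}.$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, counting each plaquette once. The action is $S=\frac12|\partial\phi|^2=\frac12\langle\phi,K\phi\rangle$, where $K=\partial^T\partial$ is given by

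$$(K\phi)_{x,\mu}=\omega^2\phi_{x,\mu}+\sum_{\nu\ne\mu}\big[-\phi_{x+\hat\nu,\mu}-\phi_{x-\hat\nu,\mu}+\phi_{x+\hat\mu,\nu}-\phi_{x,\nu}-\phi_{x+\hat\mu-\hat\nu,\nu}+\phi_{x-\hat\nu,\nu}\big] \tag{1}$$

with $\omega^2=2(d-1)$.

A field is *closed* if $\partial\phi=0$. The closed fields form the kernel of $K$. They are spanned by the gradients and by the constant fields $e_\mu$, equal to one on the links in direction $\mu$ and zero elsewhere.

Let $\Pi$ be the orthogonal projection onto the range of $K$. This range consists of the divergence-free fields with zero mean, or equivalently of the fields $\partial^Tb$ with $b$ a plaquette field. It is spanned by transverse plane waves with momenta $p\neq0$, on which $K$ has the eigenvalue $\hat p^2=4\sum_\mu\sin^2(p_\mu/2)\ge16/L^2$.

Let $\mathcal H$ be the space of link fields modulo closed fields, identified with the range of $K$ and equipped with

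$$(\phi,\psi)=\langle\phi,K\psi\rangle,\qquad \|\phi\|=|\partial\phi| .$$

The equilibrium measure is the standard Gaussian on $\mathcal H$. An *observable* is a square-integrable function on $\mathcal H$, that is, a function of the field strength. We complexify when convenient.

### 2.2 Overrelaxation Updates

Adler's update of the link $\ell$ is

$$\phi_\ell\mapsto\phi_\ell-\frac{\zeta}{\omega^2}(K\phi)_\ell+\frac{\sqrt{\zeta(2-\zeta)}}{\omega}\,\pi ,$$

where $\pi$ is a fresh standard Gaussian. It is the heatbath for $\zeta=1$ and the microcanonical reflection for $\zeta=2$.

A *sweep* updates every link once, in an order that is the same for all sweeps. A *schedule* assigns a value $\zeta\in[1,2]$ to each link in each sweep. It may be random, provided that it is independent of the initial field and of the noise. We write $\mathbb E$ for the average over the schedule. Two schedules, depending on $\epsilon\in(0,1]$, have names.

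- In *Adler's tuning*, $\zeta=2/(1+\epsilon)$ throughout.
- In the *hybrid tuning*, each sweep is independently a heatbath sweep with probability $\epsilon$, and is otherwise microcanonical.

After $t$ sweeps the field is $M_t\phi+\text{noise}$, and the linear maps $M_t$ determine all autocorrelations. To describe them, define the antisymmetric matrix

$$J_{\ell\ell'}=\begin{cases}+\frac12K_{\ell\ell'}&\text{if $\ell'$ is updated before $\ell$,}\\ -\frac12K_{\ell\ell'}&\text{if $\ell'$ is updated after $\ell$,}\\ 0&\text{if }\ell'=\ell.\end{cases}$$

Suppose that a noise-free sweep takes $\phi$ to $\phi'=\phi+\delta$, and put $\bar\phi=\frac12(\phi+\phi')$. The residual seen by the link $\ell$ when it is updated is the $\ell$ component of $K\phi+(\frac12K-\frac12\omega^2+J)\delta$. Hence

$$(J+\eta)\,\delta=-K\bar\phi,\qquad \eta_\ell=\omega^2\Big(\frac1{\zeta_\ell}-\frac12\Big)\in[0,d-1], \tag{2}$$

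with $\eta$ regarded as a diagonal matrix. Pairing (2) with $\delta$ gives

$$\|\phi\|^2-\|\phi'\|^2=2\langle\delta,\eta\delta\rangle. \tag{3}$$

Thus each $M_t$ is a contraction of $\mathcal H$.

An ordering is *periodic* if it arises as follows. The links of $\mathbb Z^d$ are given finitely many colours, with some period $N$ in every direction, so that the four links of each plaquette have different colours. The colours are then updated in turn. For such orderings $L$ is a multiple of $N$.

### 2.3 Cost of a Simulation

Let $m(t)$ be the largest equilibrium correlation between an observable at time $0$ and an observable at time $t$. The *decorrelation time* $\tau$ is the least $t$ with $m(t)\le\frac12$. We say that the exponent is $z$ if $\tau$ is bounded above and below by multiples of $L^z$.

Taking adjoints and operator norms in $\mathcal H$, we have

$$\|\mathbb EM_t\|\le m(t)\le\|\mathbb EM_t^\dagger M_t\|^{1/2}. \tag{4}$$

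The first inequality comes from linear observables. For the second, note that for a given schedule the dynamics acts on Wick polynomials of degree $n$ through $M_t^{\otimes n}$, and that $(M_t^\dagger M_t)^{\otimes n}\le M_t^\dagger M_t\otimes1\otimes\cdots\otimes1$.

For the two named tunings the right side of (4) is submultiplicative in $t$. If it is at most $\frac12$ at time $T$, then $m(t)\le2^{-\lfloor t/T\rfloor}$, and every integrated autocorrelation is $O(T)$.

As emphasized in [10], a lower bound on $\tau$ need not concern an observable of interest. We therefore also consider the action after gradient flow [14] to a length scale $\xi$, with $1\le\xi\le L$:

$$\Omega=\tfrac12(\phi,W\phi),\qquad W=e^{-2\xi^2K}.$$

By Wick's theorem its normalized autocorrelation function is

$$\mathcal C_\Omega(t)=\frac{\mathbb E\,\|W^{1/2}M_tW^{1/2}\|_{\rm HS}^2}{\operatorname{Tr}W^2}\ \ge0, \tag{5}$$

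where HS denotes the Hilbert–Schmidt norm. Its integrated autocorrelation is $\mathcal A_\Omega=\sum_{t\ge1}\mathcal C_\Omega(t)$. The denominator in (5) is bounded above and below by multiples of $(L/\xi)^d$.

Except in §3.2.1 we work in a fixed physical volume, $\xi=\rho L$ with $0<\rho\le1$. Positive constants $c,C$ may depend on $d$, on $\rho$ and on the periodic ordering under discussion. They never depend on $L$ or on the schedule.

### 2.4 Estimates for Autocorrelations

The following lemmas are proved in Appendix B. In them $\phi_t$ is a noise-free trajectory and $\delta_t=\phi_{t+1}-\phi_t$.

**Lemma 1.**

(a) *For every ordering and schedule, $\sum_{t<T}|\eta_t\delta_t|\le C\sqrt T\,\|\phi_0\|$.*

(b) *For a periodic ordering and every schedule, $|\delta_t|\le C|K\phi_t|\le C\|\phi_0\|$.*

(c) *For Adler's tuning with any ordering, and for the hybrid tuning with a periodic ordering,*

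$$\mathbb E\sum_{t}|\delta_t|^2\le\frac C\epsilon\|\phi_0\|^2,\qquad \mathbb E\sum_{t<T}|\eta_t\delta_t|\le C\sqrt{\epsilon T}\,\|\phi_0\| .$$

For $0\ne h\in\mathcal H$ put $\Delta_T(h)=\big|(h,M_Th)/\|h\|^2-1\big|$. The next lemma constructs modes for which this stays small, and the one after it converts them into lower bounds.

**Lemma 2.** *Given a link field $k$, define $h\in\mathcal H$ and $e$ by $Kh=\Pi Jk$ and $e=(1-\Pi)Jk$. If $h\neq0$ then, along the trajectory with $\phi_0=h$,*

$$\Delta_T(h)\,\|h\|^2\le|e|\sum_{t<T}|\delta_t|+|k|\sum_{t<T}|\eta_t\delta_t|+T\,\|k\|\,\|h\| .$$

**Lemma 3.** *If $\mathbb E\Delta_T(h)\le\frac14$ then $m(T)\ge\frac34$. If also $|Kh|\le C_1\|h\|/\xi$, then the numerator of (5) at time $T$ is at least a positive constant depending only on $C_1$. The same bound holds on any subspace that contains $h$ and is invariant under $K$ and the sweeps.*

For a site function $f$ and a link or plaquette field $v$, let $fv$ be the field obtained by multiplying the components based at $x$ by $f(x)$. We regard the components $\alpha_\mu$ of a link field $\alpha$ as site functions. Our upper bounds come from the following lemma.

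**Lemma 4.** *Assume the setting of Lemma 1(c). Suppose that for each $\mu$*

$$J(e_\mu+\partial\gamma^\mu)=\partial^Tb^\mu+r^\mu ,$$

*where the entries of $\gamma^\mu,b^\mu,r^\mu$ are bounded by a constant. Let $\mathcal K\subset\mathcal H$ be invariant under the sweeps. Let $\Lambda,\Gamma\ge1$ satisfy $|\alpha|\le\Lambda\|\alpha\|$ and $|\sum_\mu\alpha_\mu r^\mu|\le\Gamma\|\alpha\|$ for all $\alpha\in\mathcal K$. Then $\mathbb E\|M_T\phi\|^2\le\frac14\|\phi\|^2$ for all $\phi\in\mathcal K$ as soon as*

$$T\ge C\big(\Gamma^2/\epsilon+\epsilon\Lambda^2\big).$$

On the whole of $\mathcal H$ we may take $\Lambda=L$. Three elementary bounds complete the list.

**Lemma 5.**

(a) *The heatbath has $\tau\le CL^2$ with any ordering.*

(b) *A periodic ordering has $\tau\ge cL$ with any schedule.*

(c) *Adler's tuning has $\tau\ge c\max(\epsilon L^2,1/\epsilon)$ with any ordering.*

We shall often use the following fact. Each of $X=\partial,\partial^T,J$ has finite range and bounded entries, so

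$$|X(fv)-fXv|\le C\,\sup|v|\;|\nabla f| , \tag{6}$$

where $\nabla f$ is the nearest-neighbour gradient. The same estimate holds locally.

## 3 Updating Schemes

### 3.1 Periodic Updates

Call a periodic ordering *obstructed* if there are $N$-periodic fields $k,b$ and a constant field $a$ with

$$\partial k=0,\qquad Jk=a+\partial^Tb,\qquad a\ne0 . \tag{7}$$

This is a finite system of linear conditions on one unit cell.

**Theorem 1.** *Fix a periodic ordering in dimension $d\ge2$, and let $L$ be a large multiple of its period.*

(i) *If the ordering is obstructed, then every schedule has $\tau\ge cL^2$ and $\mathcal C_\Omega(t)\ge c$ for all $t\le cL^2$. In particular $\mathcal A_\Omega\ge cL^2$. The heatbath attains $\tau\le CL^2$.*

(ii) *If it is not obstructed, then Adler's tuning and the hybrid tuning with $\epsilon=1/L$ both have $\tau\le CL$, and the integrated autocorrelation of every observable is at most $CL$. Every schedule has $\tau\ge cL$.*

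*Proof.* (i) Let $p\neq0$ be a small lattice momentum with $p\cdot a=0$, and put $\chi(x)=e^{ip\cdot x}$. We apply Lemma 2 to $\chi k$. By (6) and (7),

$$J(\chi k)=\chi a+\partial^T(\chi b)+O(|p|\sqrt V),\qquad \|\chi k\|\le C|p|\sqrt V,$$

where the error is measured in the Euclidean norm. The divergence of $\chi a$ is $O(|p|^2)$ at each site, so $|(1-\Pi)\chi a|\le C|p|\sqrt V$. Hence $|e|\le C|p|\sqrt V$.

The test field $v=\Pi\chi a$ satisfies $\|v\|\le C|p|\sqrt V$ and

$$(h,v)=\langle J(\chi k),v\rangle=V\sum_\mu a_\mu^2+O(|p|V).$$

Therefore $\|h\|\ge c\sqrt V/|p|$. Lemma 2 and Lemma 1(a,b) now give, for every schedule,

$$\Delta_T(h)\le C\big(|p|^2T+|p|\sqrt T\big),\qquad |Kh|\le C\sqrt V\le C|p|\,\|h\| . \tag{8}$$

The linear equations in (7) have rational coefficients, so we may take $a$ rational. Choose an integer vector $n\ne0$ orthogonal to $a$, and put $p=2\pi n/L$. Lemma 3 and (5) give the lower bounds. The upper bound is Lemma 5(a).

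(ii) Let $Z$ be the space of $N$-periodic closed fields. It is the orthogonal sum of the constants $Z_0$ and the gradients $Z_1$ of periodic functions. Its orthogonal complement among periodic fields is the range of $\partial^T$.

Let $J_Z$ be the compression of $J$ to $Z$. The ordering is unobstructed exactly when $\operatorname{ran}J_Z\cap Z_0=0$. Since $J_Z$ is antisymmetric, taking orthogonal complements in $Z$ turns this into

$$\ker J_Z+Z_1=Z .$$

So for each $\mu$ there are periodic $\gamma^\mu,b^\mu$ with $J(e_\mu+\partial\gamma^\mu)=\partial^Tb^\mu$. Lemma 4 applies with $r^\mu=0$, $\Gamma=1$ and $\Lambda=L$, and (4) gives the upper bounds. The lower bound is Lemma 5(b). ∎

### 3.2 Even/Odd Updates

Let $L$ be even and $\sigma(x)=(-1)^{x_1+\cdots+x_d}$. We compare three orderings, each with $2d$ colours.

- *Parity first.* Update the links $(x,1)$ at all even sites, then the links $(x,2)$ at all even sites, and so on. Then do the same at the odd sites.
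- *Direction first.* For $\mu=1,\dots,d$ in turn, update the links $(x,\mu)$ with $\sigma(x)=1$ and then those with $\sigma(x)=-1$.
- *By lines.* For $\mu=1,\dots,d$ in turn, update the links $(x,\mu)$ for which $\sum_{\nu\ne\mu}x_\nu$ is even and then those for which it is odd.

The third differs from the second only in that $x_\mu$ is left out of the parity. It is an example of a *line ordering*. By this we mean an ordering in which the directions are swept one after another, and the relative order of $(x,\mu)$ and $(x+\hat\nu,\mu)$, for $\nu\ne\mu$, does not depend on $x_\mu$.

**Theorem 2.** *In every dimension $d\ge2$ the parity-first and direction-first orderings are obstructed, so their best exponent is $z=2$. The ordering by lines is unobstructed, and its best exponent is $z=1$.*

*Proof.* Put $s_{\mu\nu}=\operatorname{sgn}(\mu-\nu)$. A field $\sigma(x)w_\mu$ with $\sum_\mu w_\mu=0$ is divergence-free and has zero mean, so it equals $\partial^Tb$ for a periodic $b$.

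For the parity-first ordering and a constant field $k$, equation (14) of Appendix A gives

$$(Jk)_{x,\mu}=-(sk)_\mu+\sigma(x)\Big(dk_\mu-\sum_\nu k_\nu\Big). \tag{9}$$

This is (7) with $a=-sk$, which is nonzero for suitable $k$.

For the direction-first ordering take $k_{x,\mu}=\sigma(x)$, which is the gradient of $-\frac12\sigma$. Equation (15) gives

$$(Jk)_{x,\mu}=-(d-1)-2\sigma(x)\sum_\nu s_{\mu\nu}. \tag{10}$$

This is (7) with $a=-(d-1)(1,\dots,1)$.

For any line ordering, (17) shows that $Je_\mu=\partial^Tb^\mu$ with entries of $b^\mu$ at most $\frac12$ in modulus. In the periodic case $b^\mu$ is periodic, so $Z_0\subset\ker J_Z$ and the ordering is unobstructed. ∎

The case $d=2$ offers a direct check, because a reflection then exchanges the fluxes through two adjacent plaquettes. A parity-first microcanonical sweep carries each flux round a square and back to its starting point. A direction-first sweep displaces it by $\pm(2,2)$, so flux never spreads along the other diagonal. A sweep by lines produces all four displacements $(\pm2,\pm2)$.

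#### 3.2.1 Autocorrelations at Infinite Volume

The exponent $z_{\rm int}$ of [10] is defined by taking $L\to\infty$ at fixed $\xi$. For the direction-first ordering the slow modes then occupy only a thin slab in momentum space. They are slow enough to compensate.

**Theorem 3.** *Let $d\ge3$, let $L$ be even, and let $\xi$ be sufficiently large. Use Adler's tuning or the hybrid tuning. For the parity-first and direction-first orderings,*

$$\liminf_{L\to\infty}\mathcal A_\Omega\ge c\,\xi^2\qquad\text{for every }\epsilon\in(0,1].$$

*For the ordering by lines with $\epsilon=1/\xi$, we have $\mathcal A_\Omega\le C\xi$ for all $L\ge\xi$. The constants depend only on $d$.*

*Proof.* The sweeps and $W$ are block diagonal, with one block for each class of momenta $p+\{0,\pi\}^d$. The numerator of (5) is a sum over blocks, and distinct small momenta lie in distinct blocks.

*Parity first.* The range of $s$ has dimension at least two. For each $p$ with $0<|p|\le1/\xi$ it therefore contains a unit vector $a\perp p$. By (9), this $a$ solves (7) with $k$ and $b$ bounded uniformly in $p$. By (8) and Lemma 3, the block of $p$ contributes at least $c$ to the numerator of (5) for all $t\le c\xi^2$. For large $L$ there are at least $c(L/\xi)^d$ such blocks.

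*Direction first.* Let $0<|p|\le1/\xi$, and apply Lemma 2 to the exactly closed field $k=\partial(\sigma\chi)$. By (16), $Jk=\chi w+\sigma\chi w'$. The second term is divergence-free, and $w_\mu=2(d-1)+O(|p|)$. Moreover

$$|e|=2\theta\sqrt V,\qquad \theta=|f(p)|/\hat p,\qquad f(p)=\sum_{\mu<\nu}\sin(p_\mu+p_\nu).$$

Suppose that $\theta<c_0\epsilon$, where $c_0$ is a small constant. Then $|\Pi\chi w|\ge c\sqrt V$, so $\|h\|\ge c\sqrt V/|p|$ and $|Kh|\le C\|h\|/\xi$. Since $\|k\|=0$, Lemma 2 and Lemma 1(c) give

$$\mathbb E\Delta_T(h)\le C|p|\big(\theta\sqrt{T/\epsilon}+\sqrt{\epsilon T}\big)\le C\sqrt{\epsilon T}/\xi .$$

By Lemma 3 this block contributes at least $c$ for all $t\le c\xi^2/\epsilon$.

Now $f$ vanishes at the origin, where its gradient is $(d-1)(1,\dots,1)$. Hence the set of $p$ with $1/(2\xi)<|p|<1/\xi$ and $\theta<c_0\epsilon$ is open and has volume at least $c\epsilon\xi^{-d}$. For large $L$ it follows that $\mathcal C_\Omega(t)\ge c\epsilon$ for all $t\le c\xi^2/\epsilon$. Summing over $t$ gives the claim.

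*By lines.* Label each block by a nonzero momentum $p$ in it for which $\hat p$ is smallest. On the block, $W\le e^{-2\xi^2\hat p^2}$, and Lemma 4 applies with $\Gamma=1$ and $\Lambda=C/\hat p$. The blocks have bounded dimension, so submultiplicativity gives

$$\mathcal A_\Omega\le C\Big(\frac\xi L\Big)^d\sum_{p\ne0}e^{-2\xi^2\hat p^2}\Big(\xi+\frac1{\xi\hat p^2}\Big)\le C\xi .$$

The last step uses $d\ge3$. ∎

### 3.3 Lexicographic Updates

Order the sites $0\le x_\mu<L$ lexicographically, with $x_1$ running fastest and $x_d$ slowest. The loop over directions may be outermost, so that all links in one direction are updated before the next direction is begun. It may also be innermost, so that the $d$ links at a site are updated together. We call an innermost loop *matched* if it visits the directions in the order $1,2,\dots,d$.

**Theorem 4.** *Let $L$ be large.*

(i) *Let the direction loop be outermost, or more generally take any line ordering. The minimum of $\tau$ over Adler's tunings lies between $cL$ and $CL$.*

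(ii) *Let the direction loop be innermost and not matched. Every schedule has $\tau\ge cL^2$, and $\mathcal C_\Omega(t)\ge c$ for $t\le cL^2$. The heatbath attains $\tau\le CL^2$.*

(iii) *Let the direction loop be innermost and matched, and let $d\ge3$. The minimum of $\tau$ over Adler's tunings lies between $cL^{3/2}$ and $CL^{3/2}$.*

*Proof.* (i) By (17), Lemma 4 applies with $\gamma^\mu=r^\mu=0$. Take $\epsilon=1/L$. The lower bound is Lemma 5(c).

(ii) Away from the planes $x_\nu\in\{0,L-1\}$, the matrix $J$ is translation invariant. There it acts on constants as the antisymmetric matrix $\Theta$ of (18), and $\Theta_{\kappa\lambda}\ne0$ for some $\kappa,\lambda$. In the same region

$$\partial^TJk=\sum_\nu D_\nu k_\nu ,$$

where the $D_\nu$ are difference operators with constant coefficients. The leading term of $D_\nu$ is $-\sum_\mu\Theta_{\mu\nu}\nabla_\mu$.

Fix a smooth function $F\ne0$ with compact support in $(0,1)^d$, and put $g(x)=L\,F(x/L)$. Define

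$$k_\kappa=D_\lambda g,\qquad k_\lambda=-D_\kappa g,$$

with all other components zero. The $D_\nu$ commute, so $Jk$ is exactly divergence-free. Each component of $k$ sums to zero, and hence so does each component of $Jk$. Thus $e=0$ in Lemma 2.

We have $k(x)=u(x/L)+O(1/L)$ for a smooth vector field $u$, and the first differences of $k$ are $O(1/L)$. The component $u_\lambda$ is a directional derivative of $F$, so it is not identically zero. Neither is $(\Theta u)_\kappa=\Theta_{\kappa\lambda}u_\lambda$. Consequently

$$(h,\Theta k)=\langle Jk,\Theta k\rangle\ge cV,\qquad \|\Theta k\|+\|k\|\le C\sqrt V/L,\qquad |k|\le C\sqrt V .$$

This gives $\|h\|\ge cL\sqrt V$ and $|Kh|\le C\|h\|/L$. By Lemma 2 and Lemma 1(a),

$$\Delta_T(h)\le C\big(\sqrt T/L+T/L^2\big).$$

Lemmas 3 and 5(a) complete this case.

(iii) Now $\Theta=0$, so $r^\mu=Je_\mu$ is bounded and supported on the $2d$ boundary planes. For a function $u$ on $\mathbb Z_L$ we have $\max|u(x)|^2\le|u|^2/L+2|u||\nabla u|$. We sum this over the lines crossing a plane, and use $|\nabla\alpha|=\|\alpha\|$ and $|\alpha|\le L\|\alpha\|$ for $\alpha\in\mathcal H$. The result is that $\Gamma^2=CL$ is admissible in Lemma 4, with $\gamma^\mu=b^\mu=0$. Hence

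$$\tau\le C(L/\epsilon+\epsilon L^2),$$

which is $O(L^{3/2})$ at $\epsilon=L^{-1/2}$.

The lower bound comes from a mode attached to the boundary. Let $I$ be the indicator of the plane $x_1=L-1$, and let $n=e_2+\cdots+e_d$. The field $Ie_1$ is closed. By (19),

$$J(Ie_1)=-In-\partial^Tb ,$$

where $b$ is bounded and supported on that plane.

Take $p=\frac{2\pi}L(0,1,-1,0,\dots,0)$ and $k=\chi Ie_1$, and put $\Sigma=|k|=L^{(d-1)/2}$. Then $\|k\|\le C\Sigma/L$. Also $Jk$ differs from $-\chi In-\partial^T(\chi b)$ by a field of size $O(1/L)$ on $O(\Sigma^2)$ links.

The divergence of $\chi In$ has modulus $2-2\cos(2\pi/L)=O(L^{-2})$ on the plane and vanishes elsewhere. Since $\chi In$ has zero mean and every nonzero momentum has $\hat p\ge4/L$, we get $|(1-\Pi)\chi In|\le C\Sigma/L$. Thus $|e|\le C\Sigma/L$.

Let $v=\Pi\chi n$. Both $v-\chi n$ and $\partial v$ are $O(1/L)$ pointwise. Hence

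$$(h,v)=-(d-1)\Sigma^2+O(\Sigma^2/L),\qquad \|v\|\le C\sqrt V/L ,$$

and so $\|h\|\ge c\,\Sigma L^{1/2}$. Lemma 2 and Lemma 1(c) give

$$\Delta_T(h)\le C\Big(\sqrt{\frac T{\epsilon L^3}}+\sqrt{\frac{\epsilon T}L}+\frac T{L^{3/2}}\Big). \tag{11}$$

By Lemma 3, $\tau\ge cL^{3/2}$ whenever $L^{-3/2}\le\epsilon\le L^{-1/2}$. For all other $\epsilon$ the same bound follows from Lemma 5(c). ∎

### 3.4 $SU(2)$ at Weak Coupling

Let $d=4$ and let $L$ be even. Give an $SU(2)$ link field the weight $e^{-\beta S}$, where

$$S(U)=\sum_P\big(1-\tfrac12z_P\operatorname{Tr}U_P\big). \tag{12}$$

Here $z_P=-1$ for the $(1,2)$-plaquettes with $x_1=x_2=L-1$, and $z_P=1$ otherwise. This is the twist used in [11].

Let $\bar U$ be the value of a link that minimizes $S$ with the other links fixed. The microcanonical update is $U\mapsto\bar UU^{-1}\bar U$. Let $\Omega$ be the value of $\beta S$ after gradient flow for a time $\xi^2$, where $\xi=\rho L$. We normalize the flow so that its linearization is $\dot\phi=-K\phi$.

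**Theorem 5.** *Fix a large even $L$, an ordering, and a schedule of heatbath and microcanonical sweeps. For each $t$, the autocorrelation $\mathcal C_\Omega(t)$ has a limit $\mathcal C^\infty_\Omega(t)$ as $\beta\to\infty$.*

(i) *For the parity-first and direction-first orderings, and for those of Theorem 4(ii), every such schedule has $\mathcal C^\infty_\Omega(t)\ge c$ for $t\le cL^2$.*

(ii) *For the ordering by lines and the hybrid tuning with $\epsilon=1/L$, we have $\mathcal C^\infty_\Omega(t)\le Ce^{-ct/L}$.*

*Proof.* The zeros of $S$ are classified by four holonomies. The first two anticommute, and the other two commute with both. Up to conjugation they are $(i\sigma_1,i\sigma_2,\pm1,\pm1)$, where the $\sigma_j$ are Pauli matrices. So there are four gauge orbits of zeros. They are permuted by centre symmetries, which commute with the updates and preserve $\Omega$.

Take a zero $U^0$ that equals the identity except on links crossing the boundary, and write

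$$U=\exp\Big(i\sum_j\phi^j\sigma_j/\sqrt\beta\Big)U^0 . \tag{13}$$

To second order $\beta S=\frac12\sum_j|\partial\phi^j|^2$. The three fields $\phi^j$ are antiperiodic in direction $2$, in direction $1$, and in both, respectively. There are no constant modes, so the kernel of the Hessian is exactly the tangent space of the gauge orbit.

Laplace's method in a tubular neighbourhood of the orbits now applies. Up to a gauge transformation and a centre symmetry, the equilibrium field has the form (13), with $\phi$ converging in law to three independent free fields in Landau gauge. The same method shows that the partition function is asymptotic to a multiple of a power of $\beta$. Hence the expectation of $e^{\beta S/2}$ stays bounded.

The updates are gauge covariant, so we may start from this representative. Near $U^0$ the minimizer $\bar U$ is a smooth function of the other links, and the reflection linearizes to Adler's update with $\zeta=2$. The heatbath produces $X\bar U$, where $X$ has density proportional to $\exp(\frac12\beta\varkappa\operatorname{Tr}X)$ and $\varkappa\to\omega^2$. It therefore converges to the Gaussian heatbath.

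By induction over finitely many updates, the rescaled fields at times $0$ and $t$ converge jointly in law to those of the free algorithm. The flow is smooth and fixes the zeros of $S$, so $\Omega$ converges to the free flowed action. Since $0\le\Omega\le\beta S$, its moments converge too. Thus $\mathcal C^\infty_\Omega$ is given by (5) for the three twisted free fields.

It remains to check the free estimates with these boundary conditions. The proofs of Lemmas 1–4 are unchanged, and $\Lambda=L$ is still admissible. This gives (ii).

For (i), both even/odd orderings solve (7) with $a$ proportional to $(1,1,1,1)$. This follows from (10), and from (9) because $s$ is invertible in four dimensions. The momentum $p=\frac\pi L(1,-1,0,0)$ is orthogonal to $a$ and is allowed for $\phi^3$, so (8) applies. The test field in Theorem 4(ii) vanishes near the boundary, and that proof applies as it stands. ∎

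## 4 Conclusions

For the free gauge field, the value $z=1$ depends on the ordering as well as on the tuning. Among periodic orderings it is attainable exactly when (7) has no solution. The two usual checkerboards fail this test, and no schedule with $\zeta\in[1,2]$ repairs them. Leaving $x_\mu$ out of the parity of the link $(x,\mu)$ does repair the direction-first scheme, with no extra arithmetic and no loss of parallelism.

Lexicographic sweeps show that even the nesting of loops can change the exponent. Adler's tuning favours an outermost direction loop, which is also the order found to be better in [11]. Those simulations used hybrid updates at finite coupling. Our upper bounds for lexicographic overrelaxation, and the exponent $3/2$, are proved only for Adler's tuning.

We have not treated the continuum limit of an interacting theory, in which $\beta$ grows only logarithmically with $L$. Nor have we treated subgroup updates for $SU(3)$. A numerical comparison of the direction-first checkerboard with the checkerboard by lines, using the flowed action, would test how much of the difference survives there.

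## Appendix A. Calculation of $J$

The matrix $2J$ is obtained from (1) by deleting the diagonal term and reversing the sign of every link that is updated later than $(x,\mu)$. Sums over $\nu$ below exclude $\nu=\mu$.

**Parity first.** Links based at sites of the opposite parity receive the factor $-\sigma(x)$. Those based at sites of the same parity receive $s_{\mu\nu}$. Hence

$$2(J\phi)_{x,\mu}=\sum_\nu\Big[\sigma(x)\big(\phi_{x+\hat\nu,\mu}+\phi_{x-\hat\nu,\mu}-\phi_{x+\hat\mu,\nu}-\phi_{x-\hat\nu,\nu}\big)-s_{\mu\nu}\big(\phi_{x,\nu}+\phi_{x+\hat\mu-\hat\nu,\nu}\big)\Big]. \tag{14}$$

**Direction first.** Parallel links receive $-\sigma(x)$ and perpendicular links receive $s_{\mu\nu}$. Hence

$$2(J\phi)_{x,\mu}=\sum_\nu\Big[\sigma(x)\big(\phi_{x+\hat\nu,\mu}+\phi_{x-\hat\nu,\mu}\big)+s_{\mu\nu}\big(\phi_{x+\hat\mu,\nu}-\phi_{x,\nu}-\phi_{x+\hat\mu-\hat\nu,\nu}+\phi_{x-\hat\nu,\nu}\big)\Big]. \tag{15}$$

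Put $y_\mu=1+e^{ip_\mu}$. The field $k=\partial(\sigma\chi)$ has components $-\sigma\chi y_\mu$, and substitution gives

$$Jk=\chi w+\sigma\chi w',\qquad w_\mu=y_\mu\sum_\nu\cos p_\nu,\qquad w'_\mu=\tfrac12y_\mu\sum_\nu s_{\mu\nu}|y_\nu|^2 . \tag{16}$$

The divergence of the second term is proportional to $\sum_{\mu,\nu}s_{\mu\nu}|y_\mu|^2|y_\nu|^2=0$. The divergence of the first has modulus

$$2\Big|\sum_\mu\sin p_\mu\sum_{\nu\ne\mu}\cos p_\nu\Big|=2|f(p)| .$$

**Line orderings.** The four perpendicular terms in (1) receive a common sign, so they cancel on a constant field. Let $o_{\mu\nu}(x)=1$ if $(x+\hat\nu,\mu)$ precedes $(x,\mu)$, and $o_{\mu\nu}(x)=-1$ otherwise. For any link field $v$,

$$\langle v,Je_\mu\rangle=\tfrac12\sum_{x,\nu}o_{\mu\nu}(x)\,(v_{x+\hat\nu,\mu}-v_{x,\mu})=-\tfrac12\sum_{x,\nu}o_{\mu\nu}(x)\,(\partial v)_{x,\mu\nu}. \tag{17}$$

In the second step the added terms $v_{x+\hat\mu,\nu}-v_{x,\nu}$ sum to zero, because $o_{\mu\nu}$ does not depend on $x_\mu$.

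**Lexicographic, direction loop innermost.** Let $s'_{\mu\nu}=1$ if the inner loop visits $\nu$ before $\mu$, and $s'_{\mu\nu}=-1$ if it visits $\nu$ after $\mu$. Away from the boundary, the site $x+\hat\mu-\hat\nu$ precedes $x$ exactly when $\nu>\mu$. Hence

$$2(J\phi)_{x,\mu}=\sum_\nu\big[\phi_{x+\hat\nu,\mu}-\phi_{x-\hat\nu,\mu}-\phi_{x+\hat\mu,\nu}+\phi_{x-\hat\nu,\nu}-s'_{\mu\nu}\phi_{x,\nu}+s_{\mu\nu}\phi_{x+\hat\mu-\hat\nu,\nu}\big].$$

On constant fields this acts as

$$\Theta=\tfrac12(s-s'), \tag{18}$$

which vanishes exactly when the loop is matched.

For the boundary calculation we use the decomposition of $J$ into plaquettes. Suppose that $u_1,\dots,u_4$ and $v_1,\dots,v_4$ are the oriented values of two fields on the links of a plaquette, listed in the order of updating. That plaquette then contributes $\frac12\sum_{i,j}\operatorname{sgn}(i-j)\,v_iu_j$ to $\langle v,Ju\rangle$.

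Take the matched order and $u=Ie_1$. Only the $(1,\mu)$-plaquettes with $x_1=L-1$ contribute. Call their links

$$\mathsf b=(x,1),\qquad \mathsf r=(x+\hat1,\mu),\qquad \mathsf t=(x+\hat\mu,1),\qquad \mathsf l=(x,\mu).$$

The oriented values of $u$ on them are $1,0,-1,0$.

- If $x_\mu<L-1$, the order is $\mathsf r,\mathsf b,\mathsf l,\mathsf t$. The contribution is $\frac12(v_{\mathsf b}-v_{\mathsf t})-v_{\mathsf l}$, in terms of the unoriented link values of $v$.
- If $x_\mu=L-1$, the order is $\mathsf t,\mathsf r,\mathsf b,\mathsf l$. The contribution is the same expression minus $(\partial v)_{x,1\mu}$.

The terms $v_{\mathsf b}-v_{\mathsf t}$ cancel on summing over $x_\mu$. Therefore

$$J(Ie_1)=-I(e_2+\cdots+e_d)-\partial^Tb, \tag{19}$$

where $b$ is the indicator of the $(1,\mu)$-plaquettes with $x_1=x_\mu=L-1$.

## Appendix B. Proofs of the Estimates

*Proof of Lemma 1.* Summing (3) gives

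$$2\sum_t\langle\delta_t,\eta_t\delta_t\rangle\le\|\phi_0\|^2 . \tag{20}$$

Since $0\le\eta\le d-1$, part (a) follows from the Cauchy–Schwarz inequality.

The increment on the links of one colour is a bounded local function of $K\phi_t$ and of the increments on the earlier colours. Induction over the finitely many colours gives (b).

For Adler's tuning $\eta=(d-1)\epsilon$, so (c) follows from (20).

For the hybrid tuning, equation (2) reads $K\phi=-(J+\eta+\frac12K)\delta$, so $|K\phi|\le C|\delta|$. By (3), a heatbath sweep in any order therefore satisfies

$$\|\phi\|^2-\|\phi'\|^2\ge c\,|K\phi|^2 . \tag{21}$$

Given $\phi_t$, the next sweep is a heatbath sweep with probability $\epsilon$. Hence $c\epsilon\sum_t\mathbb E|K\phi_t|^2\le\|\phi_0\|^2$, and (b) gives the first bound in (c).

Only heatbath sweeps contribute to $\sum_{t<T}|\eta_t\delta_t|$. If there are $H$ of them, (20) bounds this sum by $C\sqrt H\|\phi_0\|$. Since $\mathbb E\sqrt H\le\sqrt{\epsilon T}$, the second bound follows. ∎

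*Proof of Lemma 2.* Pair (2) with $k$, and use the antisymmetry of $J$ together with $Jk=Kh+e$. This gives

$$(h,\delta_t)=-\langle e,\delta_t\rangle+\langle k,\eta_t\delta_t\rangle+(k,\bar\phi_t).$$

Sum over $t<T$ and use $\|\bar\phi_t\|\le\|h\|$. ∎

*Proof of Lemma 3.* Normalize $\|h\|=1$ and put $\bar M=\mathbb EM_T$. Then $|(h,\bar Mh)|\ge\frac34$, and (4) gives the first claim.

Let $h'$ be the spectral projection of $h$ onto $K\le64C_1^2/\xi^2$. Since $(h,Kh)=|Kh|^2\le C_1^2/\xi^2$, we have $\|h-h'\|\le\frac18$. As $\bar M$ is a contraction, $|(h',\bar Mh')|\ge\frac12$. Also $\|W^{-1/2}h'\|\le e^{64C_1^2}$. Therefore

$$\|W^{1/2}\bar MW^{1/2}\|\ge\tfrac12e^{-128C_1^2}.$$

Jensen's inequality gives the second claim. The argument takes place inside any invariant subspace containing $h$. ∎

*Proof of Lemma 4.* We use a modified energy, as in the theory of hypocoercivity [15]. It must be evaluated in a gauge adapted to the ordering.

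For a link field $\phi$ put $\alpha=\Pi\phi$, so that $|\nabla\alpha|=\|\phi\|$ and $|\alpha|\le|\phi|$. Define linear maps

$$G\phi=\alpha+\partial\Big(\sum_\mu\alpha_\mu\gamma^\mu\Big),\qquad B\phi=\sum_\mu\alpha_\mu b^\mu,\qquad R\phi=JG\phi-\partial^TB\phi .$$

The field $G\phi$ differs from $\phi$ by a closed field. By (6),

$$G\phi=\sum_\mu\alpha_\mu(e_\mu+\partial\gamma^\mu)+O(\|\phi\|).$$

Two more applications of (6), together with the hypothesis, give $R\phi=\sum_\mu\alpha_\mu r^\mu+O(\|\phi\|)$. Hence, when $\Pi\phi\in\mathcal K$,

$$|G\phi|+|B\phi|\le C\Lambda\|\phi\|,\qquad |R\phi|\le C\Gamma\|\phi\| .$$

For every link field $\delta$ we also have $|B\delta|\le C|\delta|$.

Put $\Phi(\phi)=\langle B\phi,\partial\phi\rangle$, so that $|\Phi(\phi)|\le C\Lambda\|\phi\|^2$ on $\mathcal K$. Since $\Phi$ is quadratic, over one sweep

$$\Phi(\phi')-\Phi(\phi)=\langle B\bar\phi,\partial\delta\rangle+\langle B\delta,\partial\bar\phi\rangle .$$

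Pairing (2) with $G\bar\phi$ now gives

$$\begin{aligned}\|\bar\phi\|^2&=\langle JG\bar\phi,\delta\rangle-\langle G\bar\phi,\eta\delta\rangle\\ &=\Phi(\phi')-\Phi(\phi)-\langle B\delta,\partial\bar\phi\rangle+\langle R\bar\phi,\delta\rangle-\langle G\bar\phi,\eta\delta\rangle .\end{aligned}$$

The two middle terms are together at most $C\Gamma\|\bar\phi\||\delta|\le\frac12\|\bar\phi\|^2+C\Gamma^2|\delta|^2$. Along a trajectory in $\mathcal K$ we obtain

$$\tfrac12\|\bar\phi_t\|^2\le\Phi(\phi_{t+1})-\Phi(\phi_t)+C\Gamma^2|\delta_t|^2+C\Lambda\|\phi_0\|\,|\eta_t\delta_t| .$$

For $t<T$ we have $\|\phi_T\|^2\le\|\phi_{t+1}\|^2\le2\|\bar\phi_t\|^2+C|\delta_t|^2$. Sum over $t<T$, average over the schedule, and apply Lemma 1(c). The result is

$$T\,\mathbb E\|\phi_T\|^2\le C\big(\Lambda+\Gamma^2/\epsilon+\Lambda\sqrt{\epsilon T}\big)\|\phi_0\|^2 .$$

Since $2\Lambda\le1/\epsilon+\epsilon\Lambda^2$, the lemma follows. ∎

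*Proof of Lemma 5.* Part (a) follows from (21) and $|K\phi|^2\ge16\|\phi\|^2/L^2$.

Let $h$ be a transverse plane wave of lowest momentum, and start the trajectory from it. Then

$$|(h,\delta_t)|\le|Kh||\delta_t|\le C\|h\||\delta_t|/L .$$

For a periodic ordering, Lemma 1(b) gives $\Delta_T(h)\le CT/L$, which proves (b) by Lemma 3. For Adler's tuning, Lemma 1(c) gives $\Delta_T(h)\le C\sqrt{T/\epsilon}/L$, so $\tau\ge c\epsilon L^2$.

The last bound is Kahan's determinant argument [9]. Each link update has determinant $1-\zeta$ and fixes the closed fields. A sweep therefore has determinant $(1-\zeta)^{dV}$ on $\mathcal H$. Since $\dim\mathcal H=(d-1)(V-1)\ge dV/4$,

$$m(T)\ge\|M_T\|\ge(\zeta-1)^{4T}=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{4T}.$$

This gives $\tau\ge c/\epsilon$ for $\epsilon\le\frac12$. For larger $\epsilon$ the bound follows from $\tau\ge1$. ∎
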